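# One Neuron per Straggler: The Width Needed for Barrier-Free Asynchronous Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curved aggregation in asynchronous federated learning presupposes that client models lie on a common low-loss manifold. We determine how much width this requires for norm-bounded two-layer ReLU networks of width $m$. Any $k$-dimensional complex of models can be filled in by a continuous family of such networks with loss barrier $\tilde O((m-k)^{-1/2})$. The bound is independent of the input dimension, and holds simultaneously for all data distributions on the unit ball and all convex 1-Lipschitz losses. For a given smooth convex loss, the barrier improves to $O(\min\{1,\log(2m/(m-k))/(m-k)\})$, which is sharp for $k\ge m/2$. We deduce that in high dimension, deterministic serverless aggregation with $f$ stragglers and barrier $\delta$ needs width $f+\tilde\Theta(\delta^{-2})$. The main tool is a version of Maurey's sampling lemma for continuous families, in which each dimension of the family costs one neuron.

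## 1 INTRODUCTION

Federated learning (FL) repeatedly combines models that were trained on different private datasets. Averaging their parameters can produce a model worse than any of them, because the loss is not convex in the parameters. Asynchrony adds a second difficulty: nobody knows in advance which models will arrive in time.

Licudi et al. (2025) address both problems by aggregating along a learned low-loss manifold. They prove convergence to stationarity, but the existence of a good manifold is a hypothesis of their framework. This leaves three questions. When do such manifolds exist? How many models can one manifold serve? How much asynchrony can barrier-free aggregation withstand?

The last two questions are linked. If clients refuse to wait for the slowest $f$ among them, they may hold $f+1$ different views of who took part. Without an arbiter, reconciling these views requires a low-loss $f$-dimensional simplex.

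The standard construction of such a simplex divides the neurons among its $f+1$ vertices and subsamples each model. This uses width of order $(f+1)/\delta^2$ for barrier $\delta$. We show that the true cost of $f$ is additive.

**Related Work.** Low-loss curves and simplices were found empirically by Garipov et al. (2018) and Benton et al. (2021). Most guarantees concern curves. They require a width comparable to the sample size (Nguyen, 2019), or special endpoints (Kuditipudi et al., 2019; Shevchenko and Mondelli, 2020; Ferbach et al., 2024), or have exponents that deteriorate with the input dimension (Freeman and Bruna, 2017; Baturin, 2026).

Serverless asynchronous learning has been analysed for convergence to stationary points (El-Mhamdi et al., 2021; Attiya and Schiller, 2022). The connection between crash tolerance and higher connectivity is classical (Herlihy and Shavit, 1999; Herlihy et al., 2013). Albert and Rajsbaum (2026) and Rybicki and Verbitsky (2026) develop it for approximate agreement on general complexes. We use this connection, and supply the quantitative geometry of networks that it needs.

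Our main tool extends the sampling lemma of Maurey (Pisier, 1981; Barron, 1993) from a single function to a family. Its proof borrows the idea of walking in low-curvature directions orthogonal to a gradient from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015; Pesenti and Vladu, 2023). Our uniform bounds use PAC-Bayesian chaining in the spirit of Audibert and Bousquet (2007). Topological lower bounds for continuous approximation go back to DeVore et al. (1989), and our logarithmic rate has the same form as the bound on Gelfand numbers of Carl and Pajor (1988).

**Our Contributions.** We prove that any continuous $k$-dimensional family of networks can be pruned continuously to width $m$, at nearly the cost of pruning a single network to width $m-k$ (Theorem 1). This gives aggregation manifolds that need no access to data (Theorem 2) and a higher-dimensional form of mode connectivity (Theorem 3). It also gives an asynchronous protocol whose barrier is $\tilde O((m-f)^{-1/2})$ (Theorem 4). Theorems 5 and 6 are the corresponding lower bounds. To our knowledge, no earlier bound that is independent of both sample size and input dimension gives a vanishing barrier when $k$ or $f$ is proportional to $m$.

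## 2 BACKGROUND

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We identify a finite simplicial complex with its geometric realisation, and write $t_v$ for the barycentric coordinates of a point $t$.

### 2.1 Mode Connectivity

Let $\sigma(u)=u_+=\max\{u,0\}$. A network of width $m$ consists of neurons $\theta_s=(a_s,w_s)\in\mathbb R\times\mathbb R^d$. We work in the weight-decay ball:
$$h_\theta(x)=\sum_{s=1}^m a_s\sigma(w_s\cdot x),\qquad \Theta_m=\{\theta:\|\theta\|^2\le 2\}.\tag{1}$$
Every $\theta\in\Theta_m$ has $\sum_s|a_s|\|w_s\|\le1$, and every network satisfying this inequality can be rescaled into $\Theta_m$ without changing its function. Padding with zero neurons gives $\Theta_m\subset\Theta_n$ for $m\le n$. We write $\|h\|_\infty=\sup_{\|x\|\le1}|h(x)|$.

**Definition 1 (Filling Barrier).** Let $\mathcal L$ be a risk and $\gamma:S^{k-1}\to\Theta_m$ a continuous map. The *filling barrier* of $\gamma$ is
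$$\inf_\Gamma\ \max_t\mathcal L(h_{\Gamma(t)})-\max_u\mathcal L(h_{\gamma(u)}),$$
where $\Gamma$ ranges over continuous extensions of $\gamma$ to the $k$-ball with values in $\Theta_m$.

For $k=1$, this is the usual barrier along the best curve between two models.

### 2.2 Asynchronous Agreement Preliminaries

There are $N$ clients, whose messages suffer arbitrary finite delays. Up to $f<N/2$ of them may stop responding. We call these *stragglers*, since a stopped client cannot be told apart from a slow one.

**Definition 2 (Asynchronous Aggregation).** Each client starts with a model in $\Theta_m$. A deterministic protocol solves *$(\varepsilon,\delta)$-aggregation* if, in every execution, each client that does not stop outputs a model in $\Theta_m$, and the following hold.

- *Agreement:* any two outputs are within Euclidean distance $\varepsilon$.
- *Accuracy:* each output function is within $\delta$, in $\|\cdot\|_\infty$, of a convex combination of the input functions.

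Let $\delta^*$ be the infimum of those $\delta$ for which a protocol exists for every $\varepsilon>0$.

Accuracy implies that the risk of an output exceeds the largest input risk by at most $\delta$, for every distribution on the unit ball and every convex 1-Lipschitz loss. The converse follows from the Hahn–Banach theorem. Thus $\delta$ is the worst-case loss barrier under arbitrary client heterogeneity.

For the lower bound, we use the following form of the asynchronous computability theorem.

**Fact 1** (Herlihy and Shavit, 1999; Borowsky et al., 2001; see Herlihy et al., 2013). *Let $I,O$ be finite simplicial complexes with $\dim I\le f$. Assign to each simplex $\tau$ of $I$ a subcomplex $O_\tau\subset O$, monotonically under inclusion. Suppose that a deterministic protocol tolerates $f$ stragglers, and that its outputs form a simplex of $O_\tau$ whenever its inputs form the simplex $\tau$. Then some continuous map $I\to O$ sends every $\tau$ into $O_\tau$.*

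## 3 THE CONTINUOUS PRUNING FRAMEWORK

With unlimited width, aggregation is easy: place the client networks side by side and scale their outputs. The difficulty is to return to width $m$ continuously in the mixing weights. We treat the neurons of the aggregate as *slots*, each of which may change its occupant only while its weight is zero.

**Definition 3 (Allocation).** Let $K$ be a finite simplicial complex. An *$M$-slot allocation* of labels $1,\dots,n$ consists of continuous weights $p_1,\dots,p_M:K\to[0,1]$ with $\sum_sp_s\le1$, together with labels $i_s(t)\in[n]$ that are defined and locally constant on $\{p_s>0\}$. Its *totals* are $P_i(t)=\sum_{s:\,i_s(t)=i}p_s(t)$.

The totals form a continuous map into $\mathcal P=\{P\in\mathbb R^n_+:\sum_iP_i\le1\}$. Given continuous neurons $z_i:K\to\Theta_1$, an allocation defines a continuous map $\theta:K\to\Theta_M$ by
$$\theta_s(t)=\sqrt{p_s(t)}\,z_{i_s(t)}(t),\qquad\text{so that}\qquad h_{\theta(t)}=\sum_iP_i(t)\,h_{z_i(t)}.\tag{2}$$
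Empty slots hold the zero neuron. We measure quality by an objective $L_t(P)$.

**Assumption 1 (Neuron-Wise Smoothness).** The function $L:K\times\mathcal P\to\mathbb R$ is continuous. There are vectors $G_t(P)$ and positive semidefinite matrices $A_t(P)$, both continuous in $(t,P)$, and a constant $C_0$, such that
$$L_t(P+V)\le L_t(P)+G_t(P)\cdot V+\tfrac12V^\top A_t(P)V+C_0\|V\|^3$$
whenever $P,P+V\in\mathcal P$. The diagonal entries of $A_t(P)$ are at most $\beta$, where $\beta>0$.

We remove slots one at a time by alternating two steps.

**Walk Step.** We add to $L$ a small concave penalty resembling entropy. The curvature of the penalised objective is then non-positive on a subspace of dimension at least $k+1$. This is enough to choose a non-zero direction continuously over a $k$-dimensional complex. We follow such directions until every point of $K$ has a nearly empty slot.

**Release Step.** The nearly empty slot varies from point to point. We clear it, and transfer the contents of the last slot into the space created.

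Both steps increase the penalised objective by an arbitrarily small amount. The total cost is therefore the range of the penalty, however many slots are removed.

### 3.1 Barrier Analysis

For $0\le k<m$, define
$$\Lambda(m,k)=\frac{\log\big(2m/(m-k)\big)}{m-k}.$$

**Theorem 1 (Continuous Pruning).** *Let $\dim K\le k\le m-5$ and let Assumption 1 hold. For every allocation with at least $m$ slots and totals $P^0$, there is an $m$-slot allocation whose totals $P$ satisfy*
$$L_t(P(t))\le L_t(P^0(t))+C\beta\,\Lambda(m,k)\qquad\text{for all }t\in K.$$
*The two allocations coincide wherever the original occupies only its first $m$ slots.*

*Proof.* See Appendix A. ∎

The first consequence is an aggregation manifold that is built from the models alone.

**Theorem 2 (Data-Free Aggregation Manifolds).** *Let $\dim K\le k\le m-5$, and let each vertex $v$ of $K$ carry a network $\theta^v\in\Theta_n$, where $n\ge m$ is arbitrary. There is a continuous map $\iota:K\to\Theta_m$ such that*
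$$\Big\|h_{\iota(t)}-\sum_vt_vh_{\theta^v}\Big\|_\infty\le C\log(m-k)\sqrt{\Lambda(m,k)}\qquad\text{for all }t\in K,$$
*and $\iota(v)=\theta^v$ whenever $\theta^v\in\Theta_m$.*

*Proof.* See Appendix B.1. ∎

In particular, a server holding as many as $m/2$ client models can span them by one curved simplex. This simplex reproduces every weighted ensemble of the models to within $O(\log m/\sqrt m)$. When the risk is known and smooth, the barrier is smaller.

**Theorem 3 (Higher Mode Connectivity).** *Let $\mathcal L(h)=\mathbb E\,\ell(h(x),y)$, where $\mathbb E\,xx^\top\preceq I$ and each $\ell(\cdot,y)$ is convex with $\beta$-Lipschitz derivative. Suppose that $\mathbb E|\ell(0,y)|$ and $\mathbb E\,\ell'(0,y)^2$ are finite. For $1\le k\le m-5$, every continuous $\gamma:S^{k-1}\to\Theta_m$ has filling barrier at most $C\beta\min\{1,\Lambda(m,k)\}$.*

*Proof.* See Appendix B.2. ∎

Thus the same bound $O(\beta/m)$ holds for curves and for discs of dimension $m/2$.

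### 3.2 The Asynchronous Protocol

Suppose that $f\le m-5$, and round all inputs to a fine finite net of $\Theta_m$. A *view* assigns points of this net to at least $N-f$ clients. Let $K$ be the complex whose vertices are the views and whose simplices are the chains of views under inclusion. Views have only $f+1$ possible sizes, so $\dim K\le f$.

Each view carries the wide network that computes the uniform ensemble of its models. Let $\iota$ be the map given by Theorem 2, fixed in advance.

**Collection Step.** Each client writes its model to an atomic snapshot object and scans until it sees at least $N-f$ models. The resulting views form a chain. Snapshots can be implemented by message passing when $N>2f$ (Afek et al., 1993; Attiya et al., 1995).

**Agreement Step.** Each client starts at the vertex of $K$ given by its view. For a fixed number of rounds, it broadcasts its barycentric coordinates and replaces them by the average of the first $N-f$ vectors received for that round.

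**Decoding Step.** A client that finishes at $t\in K$ outputs $\iota(t)$.

**Theorem 4 (Asynchronous Aggregation).** *Let $R=\max\{m-f,1\}$. For all $d$ and all $N>2f$,*
$$\delta^*\le C\log(2R)\sqrt{\frac{\log(2m/R)}{R}}.$$
*The convex combination in Definition 2 can be chosen to give no client a weight above $1/(N-f)$.*

*Proof.* See Appendix B.3. ∎

## 4 OPTIMALITY ANALYSIS

The first lower bound places no restriction on communication or computation.

**Theorem 5 (Cost of Stragglers).** *Let $f\ge1$, $d\ge2m$ and $R=\max\{m-f,1\}$. Then $\delta^*\ge c/\sqrt R$. If $f\ge m\ge2$, then $\delta^*\ge1/2$.*

*Proof.* See Appendix C.1. ∎

Theorems 4 and 5 locate a sharp threshold at $f=m$. With $f=0.99m$, the barrier is $O(\log m/\sqrt m)$. With $f=m$, it is at least $1/2$, even if every client holds a two-neuron network and all these networks compute nearly the same function.

The second lower bound shows that the logarithm in Theorems 1 and 3 is necessary.

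**Theorem 6 (Sharpness of the Filling Barrier).** *Let $m/2\le k<m$ and $d=m-k+1$. There are a finitely supported data distribution with $\mathbb E\,xx^\top\preceq I$ and a continuous map $\gamma:S^{k-1}\to\Theta_m$ whose filling barrier under the squared loss is at least $c\min\{1,\Lambda(m,k)\}$.*

*Proof.* See Appendix C.2. ∎

**Remark.** Licudi et al. (2025) describe an ideal delay correction that attaches a low-loss curve to every possible state of the server. Such a rule cannot in general be continuous. Curves to a fixed client model that vary continuously with the server state would fill every sphere of server states. By Theorem 6 with $k=m-1$, at every width $m\ge2$ there is a regression problem on which one of these curves has barrier at least $c$.

## 5 CONCLUSION AND FUTURE WORK

For norm-bounded two-layer networks, low-loss aggregation manifolds exist in every dimension up to nearly the width. Each dimension, and hence each tolerated straggler, costs one neuron.

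Several limitations remain. Our construction of $\iota$ is not computationally efficient, and we analyse aggregation rather than a full training run. Theorems 4 and 5 differ by logarithmic factors, and Theorem 6 covers only $k\ge m/2$. Theorem 5 concerns deterministic serverless protocols, and a reliable server or randomised consensus avoids it. An efficient construction and an extension to deep networks are the natural next steps.

## References

Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt and N. Shavit. Atomic snapshots of shared memory. *J. ACM*, 1993.

A. Albert and S. Rajsbaum. Solving approximate agreement on continuous and discrete spaces. arXiv:2606.23260, 2026.

H. Attiya, A. Bar-Noy and D. Dolev. Sharing memory robustly in message-passing systems. *J. ACM*, 1995.

H. Attiya and N. Schiller. Asynchronous fully-decentralized SGD in the cluster-based model. arXiv:2202.10862, 2022.

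J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

G. Benton, W. Maddox, S. Lotfi and A. G. Wilson. Loss surface simplexes for mode connecting volumes and fast ensembling. *ICML*, 2021.

E. Borowsky, E. Gafni, N. Lynch and S. Rajsbaum. The BG distributed simulation algorithm. *Distributed Computing*, 2001.

B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 1988.

R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

E.-M. El-Mhamdi et al. Collaborative learning in the jungle. *NeurIPS*, 2021.

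D. Ferbach, B. Goujaud, G. Gidel and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

M. Herlihy, D. Kozlov and S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.

M. Herlihy and N. Shavit. The topological structure of asynchronous computability. *J. ACM*, 1999.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

A. Licudi, A. Thakur, S. Molaei, D. Belgrave and D. Clifton. Aggregation on learnable manifolds for asynchronous federated optimisation. arXiv:2503.14396, 2025.

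S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. Rybicki and Y. Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666, 2026.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.

---

# Supplementary Materials

## A PROOF OF CONTINUOUS PRUNING

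The dimension of $K$ enters only through the following lemma.

**Lemma 1 (Choice of Directions).** *Let $\dim K\le k$. Let $Q_t$ be a continuous family of quadratic forms on a Euclidean space, defined for $t$ in an open set $U\subset K$. Suppose that each $Q_t$ is non-positive on some subspace of dimension $k+1$. Then, for every compact $K'\subset U$ and every $\omega>0$, there is a continuous unit vector field $v$ on $K'$ with $Q_t(v(t))\le\omega$.*

*Proof.* Fix $t$ and $a>0$. The eigenvectors of $Q_t$ with eigenvalue below $a$ span a space of dimension at least $k+1$. Shrinking the orthogonal component and renormalising deformation retracts $\{v:\|v\|=1,\ Q_t(v)<a\}$ onto the unit sphere of that space. Hence any map from $S^{j-1}$ into this set extends to the $j$-ball, provided $1\le j\le k$.

Put $\omega'=\omega/(2k+1)$. Subdivide $K$ so that every simplex meeting $K'$ lies in $U$, and so that $Q_t$ varies by at most $\omega'$ in operator norm on each of them. We define $v$ on these simplices and their faces, maintaining $Q_t(v(t))<(2j+1)\omega'$ on the $j$-skeleton.

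At each vertex, choose a unit vector with $Q_t(v)\le0$. For a $j$-simplex with $j\ge1$, fix a point $t_0$ in it. On its boundary we have $Q_{t_0}(v(t))<2j\omega'$. Extend $v$ over the simplex subject to this inequality. Then $Q_t(v(t))<(2j+1)\omega'$ throughout the simplex. ∎

*Proof of Theorem 1.* Set $\rho=(m-k-4)/7$, so that $(m-k)/35\le\rho\le m/7$. Define $\phi$ on $[0,1]$ by
$$\phi(0)=0,\qquad \phi'(p)=\frac\beta\rho\log\frac{p+2/\rho}{p+1/m}.$$
This function is smooth, increasing and concave. For $p\le1/\rho$,
$$-\phi''(p)=\frac\beta\rho\cdot\frac{2/\rho-1/m}{(p+1/m)(p+2/\rho)}\ge\frac{\beta}{3\rho\,(p+1/m)}.\tag{3}$$
Define the potential $\Psi_t(P)=L_t(P)+\sum_i\phi(P_i)$. Since $0\le\phi(p)\le\phi'(0)p$,
$$L_t\le\Psi_t\le L_t+\frac\beta\rho\log\frac{2m}\rho\le L_t+C\beta\Lambda(m,k).\tag{4}$$

It suffices to prove the following claim.

> For $M>m$, any $M$-slot allocation can be replaced by an $(M-1)$-slot allocation that coincides with it wherever $p_M=0$, and that increases $\Psi$ by an arbitrarily small amount, uniformly on $K$.

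Applying the claim finitely many times and then using (4) gives the theorem.

**Curvature.** Let $U\subset K$ be the open set on which all $M$ weights are positive. For $t\in U$, a change $v\in\mathbb R^M$ in the weights changes the totals by $V_i=\sum_{s:\,i_s(t)=i}v_s$. Define
$$Q^0_t(v)=V^\top A_t(P)V+\sum_i\phi''(P_i)V_i^2,\qquad P=P(t).$$
This is continuous on $U$, because the labels are locally constant there.

Call a label in use *heavy* if $P_i>1/\rho$, and *light* otherwise. There are at most $\rho$ heavy labels and at most $M$ light ones. Put $\lambda_i=-\phi''(P_i)$. The matrix $(A_{ij}/\sqrt{\lambda_i\lambda_j})$, indexed by the light labels, is positive semidefinite. By (3), its trace is at most
$$\sum_{i\text{ light}}3\rho\,(P_i+1/m)\le3\rho\,(1+M/m).$$
This also bounds the number of its eigenvalues that exceed $1$.

Require $V_i=0$ for the heavy labels, and require $(\sqrt{\lambda_i}V_i)_{i\text{ light}}$ to be orthogonal to the eigenvectors with eigenvalue above $1$. These linear conditions give $Q^0_t(v)\le0$. They leave a subspace of dimension at least
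$$M(1-3\rho/m)-4\rho\ge m-7\rho=k+4.\tag{5}$$

**Walk Step.** Fix a small $\eta\in(0,1)$. Let $T=1+M\log(1/\eta)$, and define
$$b(p)=\sum_{s=1}^M\log p_s\in[-\infty,0],\qquad \chi=\min\{1,(b+T+1)_+\}.$$
The set $K'=\{t:b(p(t))\ge-T-1\}$ is a compact subset of $U$. On it, every weight is at least $e^{-T-1}$. Fix a step size $0<\varepsilon\le e^{-T-1}/2$.

Let $g_t\in\mathbb R^M$ have entries $G_t(P)_{i_s}+\phi'(P_{i_s})$. On the hyperplane $\sum_sv_s=0$, consider
$$Q_t(v)=Q_t^0(v)+W\big[(g_t\cdot v)^2+(\nabla b\cdot v)^2\big],\qquad W=\frac{\varepsilon+M|\phi''(0)|}{\varepsilon^6}.$$
Adding three linear conditions to those in (5) shows that $Q_t$ is non-positive on a subspace of this hyperplane of dimension $k+1$. Lemma 1 gives a continuous unit field $v$ on $K'$ with $Q_t(v)\le\varepsilon$. Since $Q_t^0\ge-M|\phi''(0)|$ on unit vectors, it follows that
$$Q^0_t(v)\le\varepsilon,\qquad |g_t\cdot v|\le\varepsilon^3,\qquad|\nabla b\cdot v|\le\varepsilon^3.\tag{6}$$

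Replace $p$ by $p+\varepsilon\chi v$ on $K'$, keep the labels, and make no change outside $K'$. The result is continuous, because $\chi=0$ wherever $b\le-T-1$. Positive weights stay positive and their sum is preserved, so we again have an allocation. Points with $p_M=0$ do not move.

By Assumption 1, Taylor's theorem for $\phi$, and (6), this move increases $\Psi$ by at most $C_1\varepsilon^3$. The constant $C_1$ depends only on $C_0$, $M$ and $\phi$. Moreover $\nabla^2b\preceq-I$, so $b$ increases by at most $\varepsilon^4-\varepsilon^2\chi^2/2$. Treating the cases $b\ge-T$ and $b<-T$ separately gives
$$b_{\rm new}\le\max\{b-\varepsilon^2/4,\ -T+\varepsilon^4\}.$$

Repeat the move $\lceil4T/\varepsilon^2\rceil$ times, recomputing $K'$ and $v$ each time. Afterwards $b\le-T+1=M\log\eta$ everywhere, and hence
$$\min_sp_s(t)\le\eta\qquad\text{for all }t\in K.\tag{7}$$
The total increase in $\Psi$ is at most $\lceil4T/\varepsilon^2\rceil C_1\varepsilon^3$. For fixed $\eta$, this tends to zero with $\varepsilon$.

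**Release Step.** Define the continuous functions
$$\kappa=\min\{p_M,2\eta\},\qquad p'_s=(p_s-\kappa)_+,\qquad \alpha_s=(\kappa-p_s)_+.$$
Wherever $p'_M>0$, we have $p_M>\kappa=2\eta$, so (7) gives $\sum_{r<M}\alpha_r\ge\eta$. For $s<M$, set
$$p''_s=p'_s+p'_M\,\frac{\alpha_s}{\sum_{r<M}\alpha_r},$$
where the second term is taken to be zero when $p'_M=0$. That term is continuous, because it is continuous on $\{p'_M>0\}$ and bounded by $p'_M$.

The two terms are positive on disjoint open sets. Give slot $s$ the label $i_s$ on the first set and $i_M$ on the second. This defines an $(M-1)$-slot allocation, which is unchanged wherever $p_M=0$.

The totals move by at most $2M\eta$ in the $\ell_1$ norm, and $\Psi$ is uniformly continuous on $K\times\mathcal P$. Choosing first $\eta$ and then $\varepsilon$ sufficiently small proves the claim. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 Data-Free Aggregation Manifolds

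*Proof of Theorem 2.* Write the $i$-th neuron of $\theta^v$ as $\sqrt{q_{v,i}}\,z_{v,i}$, where $z_{v,i}\in\Theta_1$ and $\sum_iq_{v,i}\le1$. The labels are the pairs $(v,i)$, and the initial totals are $P^0_{v,i}(t)=t_vq_{v,i}$.

We realise these totals with $m$ shared slots, followed by one private slot for each label. At most one vertex has $t_v>1/2$. For that vertex, shared slot $i\le m$ holds label $(v,i)$ with weight $(2t_v-1)q_{v,i}$. All remaining weight goes to the private slots. This is an allocation. At a vertex with $\theta^v\in\Theta_m$, it occupies only the shared slots and reproduces $\theta^v$.

Next we bound the uniform norm by an objective satisfying Assumption 1. For $j\ge0$, let $s_j=2^{-j/2}$ and $\pi_j=\mathcal N(0,s_j^2I)$. Let $S_j$ be convolution with $\pi_j$, and let $B_j=(\mathrm{Id}-S_j)/s_j$. For every $z=(a,w)\in\Theta_1$,
$$\|h_z\|_{L^2(\pi_0)}\le1,\qquad \sup_{x\in\mathbb R^d}|B_jh_z(x)|\le|a|\,\mathbb E_{x'\sim\pi_0}|w\cdot x'|\le1.\tag{8}$$

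Let $u=\sum_i(P_i-P_i^0)h_{z_i}$, where $i$ now ranges over all labels. Since $S_jS_j=S_{j-1}$, for every $J\ge1$ we have
$$u=S_0u+\sum_{j=1}^Js_jS_jB_ju+s_JB_Ju.\tag{9}$$
Fix $\|x\|\le1$ and $\lambda>0$. The density of $\mathcal N(x,I)$ relative to $\pi_0$ has $L^2(\pi_0)$ norm $e^{\|x\|^2/2}\le2$. Therefore
$$|S_0u(x)|\le2\|u\|_{L^2(\pi_0)}\le\lambda\|u\|_{L^2(\pi_0)}^2+1/\lambda.$$

For the middle terms, use the inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\pi_j)+\log\mathbb E_{\pi_j}e^F$. Take $\nu=\mathcal N(x,s_j^2I)$ and $F=\pm\lambda B_ju/s_j$. The divergence is at most $1/(2s_j^2)$, so
$$s_j|S_jB_ju(x)|\le\frac1{2\lambda}+\frac{s_j^2}\lambda\log\mathbb E_{\pi_j}\big[2\cosh(\lambda B_ju/s_j)\big].$$
By (8), the last term of (9) is at most $2s_J$ in absolute value. Adding these bounds and using $\sum_{j\ge1}s_j^2=1$ gives
$$\|u\|_\infty\le\Phi(u)+\frac{J+2}\lambda+2s_J,\tag{10}$$
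where
$$\Phi(u)=\lambda\|u\|^2_{L^2(\pi_0)}+\sum_{j=1}^J\frac{s_j^2}\lambda\log\mathbb E_{\pi_j}\cosh(\lambda B_ju/s_j).$$

Set $L_t(P)=\Phi(u)$. This is a smooth convex function of $P-P^0(t)$, and it vanishes at $P=P^0(t)$. The second derivative in $P_i$ of the $j$-th logarithm is the variance of $\pm\lambda B_jh_{z_i}/s_j$ under a tilted probability measure. By (8), it is at most $\lambda^2/s_j^2$. Hence Assumption 1 holds, using the gradient and Hessian of $L_t$, with $\beta=(J+2)\lambda$.

Apply Theorem 1 and define $\iota$ by (2). Writing $\Lambda=\Lambda(m,k)$, inequality (10) bounds the error by
$$C(J+2)\lambda\Lambda+(J+2)/\lambda+2s_J.$$
Taking $\lambda=\Lambda^{-1/2}$ and $J=\lceil\log_2(m-k)\rceil$ completes the proof. ∎

### B.2 Higher Mode Connectivity

*Proof of Theorem 3.* On an outer collar of the ball, scale $\gamma$ to $\tilde\gamma=(1-\eta)\gamma$. This changes the risk by an amount that tends to zero with $\eta$, so it suffices to fill $\tilde\gamma$. For $u\in S^{k-1}$, put
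$$q_i(u)=\tfrac12\|\tilde\gamma_i(u)\|^2+\eta/m,\qquad \zeta_i(u)=\tilde\gamma_i(u)/\sqrt{q_i(u)}\in\Theta_1.$$
These functions are continuous, and $\sum_iq_i\le(1-\eta)^2+\eta\le1$.

Fix $u_0\in S^{k-1}$. At the point $t=ru$ of the ball, let $\vartheta=(2r-1)_+$. For each $i\le m$ we use two labels, each in the slot with the same number:

- label $i$ has neuron $z_i(t)=\min\{1,2r\}\zeta_i(u)$ and weight $\vartheta q_i(u)$;
- label $m+i$ has neuron $z_{m+i}(t)=\zeta_i(u_0)$ and weight $(1-\vartheta)q_i(u_0)$.

This $2m$-slot allocation computes $\vartheta h_{\tilde\gamma(u)}+(1-\vartheta)h_{\tilde\gamma(u_0)}$. By convexity, its risk is at most the largest risk on $\tilde\gamma$. On the boundary, it occupies only the first $m$ slots and equals $\tilde\gamma$.

Let $L_t(P)=\mathcal L(\sum_iP_ih_{z_i(t)})$. Assumption 1 holds with $A_{ij}=\beta\,\mathbb E[h_{z_i}h_{z_j}]$, since $\mathbb E\,xx^\top\preceq I$ gives $\mathbb E\,h_z^2\le1$ for $z\in\Theta_1$. Theorem 1 and (2) now bound the filling barrier by $C\beta\Lambda(m,k)$.

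Finally, let $\mathcal L_0$ be the linearisation of $\mathcal L$ at $h=0$. It satisfies the hypotheses with every positive smoothness constant, so its filling barriers vanish. On $\Theta_m$ we have $\mathcal L_0\le\mathcal L\le\mathcal L_0+\beta/2$. The filling barrier for $\mathcal L$ is therefore also at most $\beta/2$. ∎

### B.3 The Asynchronous Protocol

*Proof of Theorem 4.* If $R\le4$, output the zero network, whose error is at most $1$. Otherwise, run the protocol of Section 3.2.

The collected views span a simplex of $K$, and averaging keeps all clients inside it. In any round, two sets of $N-f$ senders share at least $N-2f$ members. The diameter of the clients' coordinates therefore shrinks by a factor of at most $f/(N-f)<1$ per round. Since $\iota$ is uniformly continuous, a fixed number of rounds gives $\varepsilon$-agreement.

By Theorem 2, each output is within the stated bound of a convex combination of view ensembles. Each view gives each client a weight of at most $1/(N-f)$, and so does any such combination. The error from rounding the inputs can be made arbitrarily small. ∎

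## C PROOFS OF THE LOWER BOUNDS

### C.1 Cost of Stragglers

**Lemma 2 (Protocols Give Continuous Maps).** *Let $\delta>\delta^*$, and let $I$ be a finite complex of dimension at most $f$ whose vertices carry models in $\Theta_m$. There is a continuous map $\theta:I\to\Theta_m$ such that, for $t$ in any simplex $\tau$, the function $h_{\theta(t)}$ is within $\delta$ of the convex hull $H_\tau$ of the functions at the vertices of $\tau$.*

*Proof.* Fix $\delta^*<\delta_0<\delta$, and let $\omega$ be a modulus of continuity of $\theta\mapsto h_\theta$ on $\Theta_m$. Take an $(\varepsilon,\delta_0)$-protocol and round its outputs to a finite $\varepsilon$-net of $\Theta_m$.

Let $O$ be the complex of subsets of the net with diameter at most $3\varepsilon$. Let $O_\tau$ be its subcomplex on those vertices whose functions are within $\delta_0+\omega(\varepsilon)$ of $H_\tau$. Fact 1 gives a continuous map $I\to O$ that sends each $\tau$ into $O_\tau$.

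Compose it with the piecewise affine map from $O$ into the convex set $\Theta_m$. The resulting distance to $H_\tau$ is at most $\delta_0+\omega(\varepsilon)+\omega(3\varepsilon)$, which is below $\delta$ for small $\varepsilon$. ∎

*Proof of Theorem 5.* Fix $\delta>\delta^*$, and put $k=\min\{f,m\}$ and $D=m-k$.

**Two inputs.** We first show that $\delta\ge1/(4\sqrt m)$. Apply Lemma 2 to an edge whose endpoints compute
$$h_0=\frac1m\sum_{j=1}^m\sigma(x_j),\qquad h_1=\frac1m\sum_{j=m+1}^{2m}\sigma(x_j).$$
Split the segment $[h_0,h_1]$ at its midpoint $g$. For each half, the set of $t$ for which $h_{\theta(t)}$ is within $\delta$ of that half is closed and non-empty. These two sets cover the edge, so they intersect. By convexity of the norm, some width-$m$ network $h$ satisfies $\|h-g\|_\infty\le\delta$.

The vectors in $\mathbb R^{2m}$ that are orthogonal to all inner weights of $h$ form a subspace of dimension at least $m$. A vertex $x$ of its intersection with $[-1,1]^{2m}$ has at least $m$ coordinates equal to $\pm1$. Since $\|x\|^2\le\|x\|_1$, the unit vector $\hat x=x/\|x\|$ has $\|\hat x\|_1\ge\sqrt m$. Now $h(\pm\hat x)=0$, while $g(\hat x)+g(-\hat x)\ge1/(2\sqrt m)$. This proves the bound.

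It gives $\delta\ge c/\sqrt R$ whenever $4D+2>m$, because then $m\le6R$. From now on, assume that $4D+2\le m$.

**A projective family.** Write $x=(x',x'')\in\mathbb R^{k+1}\times\mathbb R^{2D}$, which is a subspace of $\mathbb R^d$ since $k+1+2D\le2m$. For $z\in S^k$, define
$$g_z(x)=\tfrac14|z\cdot x'|+\tfrac1{8D}\|x''\|_1\quad\text{if }D\ge1,\qquad g_z(x)=\tfrac12|z\cdot x'|\quad\text{if }D=0.$$
Each $g_z$ is computed by a network in $\Theta_m$ with $4D+2$ neurons. It depends continuously on the point $[z]\in\mathbb{RP}^k$. Applying Lemma 2 to a fine triangulation of $\mathbb{RP}^k$, with a slightly smaller value of $\delta$, gives a continuous map $\theta$ with $\|h_{\theta([z])}-g_z\|_\infty\le\delta$ for all $z$.

By Kashin (1977), there is a $D$-dimensional subspace $E\subset\mathbb R^{2D}$ on which $\|y\|_1\ge c\sqrt D\|y\|$. The spaces $\mathbb Rz\oplus E$ form a vector bundle over $\mathbb{RP}^k$, namely the sum of the tautological line bundle and a trivial bundle. Map it to the trivial bundle $\mathbb R^m$ by
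$$x\longmapsto\big(w_s([z])\cdot x\big)_{s\le m}.$$

Suppose that this map is injective on every fibre. The quotient bundle then has rank $m-D-1=k-1$. Its total Stiefel–Whitney class is $(1+\alpha)^{-1}=1+\alpha+\dots+\alpha^k$, where $\alpha$ generates $H^1(\mathbb{RP}^k;\mathbb Z/2)$ (Milnor and Stasheff, 1974, §4). This is impossible, because $\alpha^k\ne0$ and these classes vanish above the rank.

Hence, for some $z$, there is a unit vector $x\in\mathbb Rz\oplus E$ that is orthogonal to every $w_s([z])$. The network vanishes at $x$, so $\delta\ge g_z(x)$. If $D=0$, this equals $1/2$. Otherwise it is at least
$$\frac{\|x'\|}4+\frac{c\|x''\|}{8\sqrt D},$$
which is at least a constant multiple of $1/\sqrt D=1/\sqrt R$. ∎

### C.2 Sharpness of the Filling Barrier

*Proof of Theorem 6.* Let $D=m-k$, so that $1\le D\le m/2$.

**A polytope.** Call a vector *one-signed* if its coordinates are all non-negative or all non-positive. Put
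$$q=\max\big\{1,\ \min\{D,\lfloor\log_9(m/(2D))\rfloor\}\big\},\qquad r^2=\frac q{10D}\ge c\min\{1,\Lambda(m,k)\}.$$
Split the coordinates of $\mathbb R^D$ into $\lceil D/q\rceil$ blocks of size at most $q$. In each block, take a $\frac14$-net of the non-negative unit vectors, together with its negative. Each net can be chosen with at most $9^q$ points, and with one point if $q=1$. There are thus at most $m$ vectors in total. List them, with repetitions, as the columns $u_1,\dots,u_m$ of a matrix $U$.

Any unit vector $x$ has a block $x_B$ with $\|x_B\|^2\ge q/(2D)$. The positive or negative part of $x_B$ has norm at least $\|x_B\|/\sqrt2$. Therefore
$$\max_su_s\cdot x\ge(1/\sqrt2-1/4)\|x_B\|\ge r,$$
so the convex hull of the $u_s$ contains the ball of radius $r$. In particular, $\dim\ker U=k$.

Triangulate the boundary of this hull using its vertices, and extend barycentric coordinates linearly over the resulting cones. This gives a continuous map $Y:\mathbb R^D\to\mathbb R^m_+$ with
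$$UY(x)=x,\qquad\|Y(x)\|_1\le\|x\|/r.\tag{11}$$

**An auxiliary objective.** For a one-signed unit vector $u$ with sign $\epsilon(u)$, define
$$w(u)=\epsilon(u)(u,1)/\sqrt2\in\mathbb R^{D+1},\qquad z(u)=(\epsilon(u),w(u))\in\Theta_1.$$
Let $H(\theta)=\sqrt2\,(h_\theta(e_j))_{j\le D}$. The neuron $\sqrt p\,z(u)$ contributes $pu$ to $H$.

Distinct vectors $u$ give distinct $w(u)$, and no two of these are antipodal. We may therefore choose an even continuous function $\zeta$ on the unit sphere with $\zeta(\pm w(u))=\epsilon(u)$ for $u\in\{\pm u_1,\dots,\pm u_m\}$, and with $|\zeta|<1$ elsewhere. Define
$$F(\theta)=\sum_{s:\,w_s\ne0}a_s\|w_s\|\,\zeta(w_s/\|w_s\|),\qquad \mathcal L_\lambda(\theta)=\tfrac12\|H(\theta)\|^2+\lambda(1-F(\theta)).$$
On $\Theta_m$ we have $F\le1$. Equality holds exactly when $\theta_s=\sqrt{p_s}\,z_s$ with $\sum_sp_s=1$ and each $z_s$ in the finite set
$$\Omega=\big\{(\epsilon(u),\pm w(u)):u\in\{\pm u_1,\dots,\pm u_m\}\big\}.$$

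**The sphere.** The set $\{y\in\ker U:\|y\|_1\le1\}$ is a $k$-ball. On its boundary, define
$$\gamma(y)_s=\sqrt{|y_s|}\;z\big(\operatorname{sign}(y_s)u_s\big),$$
with $\gamma(y)_s=0$ if $y_s=0$. This map is continuous, with $F(\gamma(y))=1$ and $H(\gamma(y))=Uy=0$. Hence $\mathcal L_\lambda\circ\gamma=0$.

Choose a continuous function $\xi_s$ that equals $1$ at $z(u_s)$ and $-1$ on the rest of $\Omega$. Define a continuous map $\hat y:\Theta_m\to\mathbb R^m$ by
$$\hat y_s(\theta)=\tfrac12\|\theta_s\|^2\,\xi_s\big(\sqrt2\,\theta_s/\|\theta_s\|\big),$$
with $\hat y_s=0$ if $\theta_s=0$. Then $\hat y(\gamma(y))=y$.

Let $\Gamma$ be any filling of $\gamma$. By (11), the map
$$t\longmapsto\hat y(\Gamma(t))-Y\big(U\hat y(\Gamma(t))\big)$$
sends the $k$-ball into $\ker U$ and is the identity on the boundary. By Brouwer's theorem, it has a zero. Every filling therefore meets the compact set
$$Z=\{\theta\in\Theta_m:\hat y(\theta)=Y(U\hat y(\theta))\}.$$

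Suppose that $\theta\in Z$ and $F(\theta)=1$. Since $\hat y(\theta)\ge0$, each non-zero neuron is $\theta_s=\sqrt{p_s}\,z(u_s)$. Thus $\hat y(\theta)=p$ and $H(\theta)=Up$. By (11),
$$1=\|p\|_1=\|Y(Up)\|_1\le\|H(\theta)\|/r.$$
It follows that $1-F$ is bounded away from zero on the compact set $\{\theta\in Z:\frac12\|H(\theta)\|^2\le r^2/3\}$. For sufficiently large $\lambda$, we therefore have $\mathcal L_\lambda\ge r^2/3$ on all of $Z$.

**Realisation by the squared loss.** Every even continuous function on the sphere is a uniform limit of linear combinations of the functions $w\mapsto|w\cdot x|=\sigma(w\cdot x)+\sigma(-w\cdot x)$ (Schneider, 2014, §3.5). Given $\eta\in(0,1)$, we can thus find unit vectors $x_1,\dots,x_n$ and coefficients $c_l$ such that
$$\Big|\lambda F(\theta)-\sum_lc_lh_\theta(x_l)\Big|\le\eta\qquad\text{on }\Theta_m.$$

Give each $x_l$ probability $\eta/n$ and label $nc_l/(2\eta)$. Give each point $\sqrt De_j$, for $j\le D$, probability $(1-\eta)/D$ and label $0$. This distribution has $\mathbb E\,xx^\top\preceq I$.

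On $\Theta_m$ we have $|h_\theta(x_l)|\le1$ and $\frac1D\sum_jh_\theta(\sqrt De_j)^2=\frac12\|H(\theta)\|^2\le1$. Expanding the square shows that the squared risk is within $3\eta$ of $\mathcal L_\lambda$ plus a constant, uniformly on $\Theta_m$. The filling barrier of $\gamma$ is therefore at least $r^2/3-6\eta$, which exceeds $r^2/4$ for small $\eta$. ∎
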